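# Sparse RBF networks for the viscous Eikonal equation: sharp resolution thresholds and hidden point sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the collocation spacing $h$ and the regularization parameter $\alpha$ must scale with the viscosity $\epsilon$ for a sparse radial basis function (RBF) network to recover the viscosity solution of the Eikonal equation. We find explicit critical scales $h_*$ and $\alpha_*$. If both parameters are below small multiples of these scales, every near-minimizer of the training objective has uniform error $O(\sqrt\epsilon)$. In each dimension $d\ge2$ there is a smooth problem on which every near-minimizer has error of order one once either parameter exceeds a large multiple of its scale. The classical rule $h\sim\epsilon$ suffices for $d=1$ and fails for $d\ge2$. For networks with scaling parameter $s$ and $d\ge3$, the correct rule is $h\sim\epsilon^{(s-1)/(s-d)}$. The obstruction is a point source hidden between collocation points, which can be cheaper to represent than the shock of the true solution. The results also give the sharp thresholds for Matérn Gaussian process collocation.

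## 1. Introduction

Many meshfree solvers minimize a sampled PDE residual together with a penalty on the complexity of the trial function. Gaussian process collocation penalizes a Hilbert space norm [7]. The sparse RBF network (SparseRBFnet) of Shao, Pieper and Tian penalizes the $\ell^1$ norm of its outer weights [18], which they later identified with a Besov norm [19]. For Hamilton–Jacobi equations the first-order residual does not single out the viscosity solution, so both methods add a small viscosity $\epsilon$. One then has to decide how many points and how much regularization a given $\epsilon$ requires.

In [19, Section 6.3.2], one-dimensional experiments show that the error stops improving roughly when $\epsilon$ reaches the spacing $h$ of the collocation points. The authors propose that this spacing acts as the mesh size in the classical condition $h=O(\epsilon)$. The first open problem in their conclusion is to develop a theory of such resolution constraints, including their interaction with regularization.

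*This work solves that problem for the viscous Eikonal equation, with thresholds that are sharp up to constant factors.* In dimension $d\ge2$, resolving the viscous layer is not enough. A global minimizer can be wrong at order one even when $h/\epsilon\to0$ and the equation holds exactly at every collocation point.

The reason is a competition between two singularities. The true solution has a shock of width $\epsilon$ along a hypersurface. A spurious solution may have no shock and a single point source, placed between the collocation points. This source is narrower than the shock but occupies far less volume. The penalty chooses the cheaper of the two, and we prove that no other defect is cheaper than the source by more than a constant factor.

### 1.1. Related studies

#### 1.1.1. Kernel and RBF collocation

For a fixed nonlinear equation, convergence is proved in [7, 18], and rates are derived from PDE stability in [5]. See also [4], and [16] for Hamilton–Jacobi–Bellman equations. Rates of this kind rest on sampling inequalities [17]. In our problem both the norm of the solution and the stability constants depend on $\epsilon$, and this dependence is the object of study.

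#### 1.1.2. Residual minimization for Hamilton–Jacobi equations

That a vanishing first-order residual does not select the viscosity solution is discussed in [11]. The methods of [6, 10] use the residual of a monotone difference scheme instead. In [14] a decaying viscosity is used during training, while the error bound concerns the inviscid loss and assumes that the network gradient stays away from zero.

The closest negative result is due to Wang, Li, He and Wang [21]. For a parabolic equation with fixed viscosity, they show that a small continuous $L^q$ residual does not control the error when $q\le d/4$. That result involves neither sampling nor a norm penalty. We know of no earlier sharp threshold in $(h,\alpha,\epsilon)$ for minimizers of a regularized collocation objective.

#### 1.1.3. Analytical tools

The Hopf–Cole transform, semiconcavity and the $\sqrt\epsilon$ vanishing viscosity rate are classical [8, 15]. The critical role of the $L^{d/2}$ and Kato norms is known for equations with quadratic gradient terms [12] and for Schrödinger operators [1]. Our Neumann series corrector follows the idea of Khasminskii's lemma, as in [1].

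Lower bounds for the cost of a shock need care. Line energies with a high power of the jump can be lowered by replacing one jump with many weak ones [3]. Our proof excludes this by following descent directions across dyadic scales.

### 1.2. Organization of the manuscript

Section 2 describes the equation and the training objective. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A and B.

*Summary of contributions.*

- We prove an $O(\sqrt\epsilon)$ error bound below explicit scales $h_*$ and $\alpha_*$, in every dimension and for anisotropic equations (Theorem 3).
- For $d\ge2$ we prove that both scales are sharp for global minimizers, however finely the shock and the boundary are sampled (Theorem 4).
- For the distance function of any smooth domain, we show that spurious solutions with an admissible objective value appear at the same scales (Theorem 5).

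## 2. The equation and the training objective

### 2.1. Problem setup

Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded domain with smooth boundary. Let $M$ be a symmetric positive definite matrix and write $|q|_M^2=q^TMq$. We consider

$$
\mathcal E[u]:=-\epsilon\Delta u+|\nabla u|_M^2-f^2=0\ \text{ in }D,\qquad u=g\ \text{ on }\partial D. \tag{2.1}
$$

**Assumption 1 (Data).** The functions $f,g\in C^\infty(\overline D)$ satisfy $|\nabla g|_M^2\le f^2-c_0$ for some $c_0>0$. The function $g$ may depend on $\epsilon$, provided that $c_0$ and the bounds on its $C^k$ norms do not.

This includes $g=0$ with any positive $f$. We write $u_\epsilon$ for the solution of (2.1), and $u_0$ for the viscosity solution of $|\nabla u|_M^2=f^2$ with the same boundary values.

### 2.2. Network design and loss

Let $\nu_D$ and $\nu_{\partial D}$ be finite positive combinations of point masses at the interior and boundary collocation points. For $\lambda\ge1$, the empirical loss is

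$$
\hat L(u)=\frac12\int\mathcal E[u]^2\,d\nu_D+\frac\lambda2\int(u-g)^2\,d\nu_{\partial D}.
$$

**Assumption 2 (Collocation points).** For a fixed $\kappa\ge1$, we have $\nu_D(B_h(x))\ge h^d/\kappa$ whenever $B_h(x)\subset D$, and $\nu_{\partial D}(B_h(x))\ge h^{d-1}/\kappa$ whenever $x\in\partial D$.

We call the points *quasi-uniform near* $z\in D$ if, in addition, the interior points in $B_{1/\kappa}(z)$ are $h/\kappa$-separated and have weights at most $\kappa h^d$. Quasi-uniform sets with the usual equal weights have both properties, with $h$ comparable to the fill distance.

Fix $1\le p\le2$ and $s>2+d/p$. Let $\|\cdot\|$ be any norm equivalent to that of $B^s_{p,p}(D)$, a space that embeds in $C^2(\overline D)$. For $\alpha\ge0$ set

$$
J(u)=\alpha^{-1}\hat L(u)+\|u\|^p. \tag{2.2}
$$

For $\alpha=0$ the first term stands for the constraint $\hat L(u)=0$. A *near-minimizer* is any $u$ with $J(u)\le2\inf J$.

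SparseRBFnet minimizes $\hat L(u)+\alpha\sum_i|b_i|$ over all finite sums

$$
u(x)=\sum_i b_i\,\sigma_i^{s-d}\phi\big(|x-y_i|/\sigma_i\big),\qquad y_i\in\mathbb R^d,\quad 0<\sigma_i\le\sigma_{\max}.
$$

The associated norm is the least total variation of a measure on the parameters $(y,\sigma)$ that represents $u$. Suppose that $\phi(|\cdot|)$ is continuous and belongs to $B^s_{1,1}(\mathbb R^d)$, and that its Fourier transform lies in $W^{k,1}$ for some $k>d$ and has a positive lower bound near the origin. Then this norm is equivalent to that of $B^s_{1,1}(D)$ [19, Section 3]. The Gaussian is an example.

Since $\hat L$ depends on finitely many bounded linear functionals, Carathéodory's theorem shows that finite sums and measures give the same infimum (compare [18]). Thus SparseRBFnet is the case $p=1$ of (2.2). Gaussian process collocation with a Matérn kernel of native space $H^s$ is the case $p=2$.

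Assumptions 1 and 2 are in force throughout. The constants $c,C>0$ may depend on the fixed data above. They never depend on $\epsilon$, $h$, $\alpha$, $\lambda$ or the particular collocation points.

## 3. Resolution thresholds

### 3.1. Critical scales and main results

Put $\tau=s-\max\{2,d/p\}$ and define

$$
h_*=\begin{cases}\epsilon^{\,1+\frac{d-1}{p\tau}},&(d,p)\ne(2,1),\\[2pt] \epsilon\,\big(\epsilon/|\log\epsilon|\big)^{\frac1{s-2}},&(d,p)=(2,1),\end{cases}
\qquad
\alpha_*=\epsilon^{\,d-1+p(s-1)}\Big(\frac{h_*}{\epsilon}\Big)^{(d-4)_+}.
$$

We also set $S=\epsilon^{1+1/p-s}$, the order of the norm of a viscous shock.

**Example 1** (*SparseRBFnet*). For $p=1$ and $s>d+2$ the scales are as follows.

| | $h_*$ | $\alpha_*$ |
|---|---|---|
| $d=1$ | $\epsilon$ | $\epsilon^{s-1}$ |
| $d=2$ | $\epsilon^{\frac{s-1}{s-2}}\,(\log\frac1\epsilon)^{-\frac1{s-2}}$ | $\epsilon^{s}$ |
| $d\ge3$ | $\epsilon^{\frac{s-1}{s-d}}$ | $\epsilon^{s+d-2}(h_*/\epsilon)^{(d-4)_+}$ |

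As $s\downarrow d+2$, the exponent of $h_*$ tends to $(d+1)/2$.

**Example 2** (*Matérn collocation*). For $p=2$ and $d\le4$, we have $h_*=\epsilon^{1+(d-1)/(2s-4)}$ and $\alpha_*=\epsilon^{2s+d-3}$.

**Theorem 3 (Convergence).** *There are $c,C>0$ such that, if $\epsilon\le c$, $h\le c\,h_*$ and $\alpha\le c\,\alpha_*$, then every near-minimizer satisfies*

$$
\|u-u_0\|_{L^\infty(D)}\le C\sqrt\epsilon .
$$

*More generally, $J(u_\epsilon)\le CS^p$, and for each $A>0$ the conclusion holds for all $u$ with $J(u)\le AS^p$, with $c$ and $C$ depending on $A$.*

**Theorem 4 (Failure).** *Let $d\ge2$, $M=I$ and $f=1$. There are a smooth convex domain $D$, a point $z\in D$, and data $g=g_\epsilon$ that satisfy Assumption 1 and converge in $C^\infty(\overline D)$ as $\epsilon\to0$, with the following property. If the points are quasi-uniform near $z$, if $\epsilon,h,\alpha\le c$, and if*

$$
h\ge C\,h_*\qquad\text{or}\qquad\alpha\ge C\,\alpha_*,
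$$

*then every near-minimizer satisfies $\|u-u_0\|_{L^1(D)}\ge c$.*

The same $D$, $z$ and $g_\epsilon$ work for every admissible norm and point set. The limiting viscosity solution is smooth near $z$. Away from $z$, one may add arbitrarily many collocation points with arbitrary weights. In particular, refinement along the shock does not prevent the failure.

The next result shows that the second statement of Theorem 3 is sharp for the standard benchmark, in every dimension.

**Theorem 5 (Distance functions).** *Let $d\ge1$, $M=I$, $f=1$ and $g=0$, so that $u_0=\operatorname{dist}(\cdot,\partial D)$. Fix any $z\in D$ and let the points be quasi-uniform near $z$. If $\epsilon,h,\alpha\le c$, and $h\ge h_*$ or $\alpha\ge\alpha_*$, then there is a function $u$ with $J(u)\le CS^p$. These functions can be chosen so that*

$$
u\to\min\{\operatorname{dist}(\cdot,\partial D),\,|\cdot-z|\}
$$

*locally uniformly on $\overline D\setminus\{z\}$ as $\epsilon,h,\alpha\to0$.*

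**Remark 6.** The usual route to convergence would bound the residual in $L^\infty$ by a sampling inequality and then apply comparison. For $p=1$ this requires $\epsilon h^{s-2-d}S\ll1$, that is, $h\ll\epsilon^{(s-3)/(s-d-2)}$. For $d\ge2$ this exponent diverges as $s\downarrow d+2$. To reach $h_*$ we need a comparison principle that allows pointwise large residuals and is uniform in $\epsilon$. This is Lemma 10.

### 3.2. The effective mesh size

A source can be hidden between the points, at a price $N$ in the norm. It can also be left visible, at a price $P$ in the loss. For a length $t>0$ and $n=\epsilon/t$, define

$$
N(t)=\begin{cases}\epsilon^{1+d/p-s}\,n^\tau,&t\le\epsilon,\\ t^{1+d/p-s},&t\ge\epsilon,\end{cases}
\qquad
P(t)=\begin{cases}\epsilon^d\,n^{-(d-4)_+},&t\le\epsilon,\\ t^d,&t\ge\epsilon.\end{cases}
$$

When $(d,p)=(2,1)$ and $t\le\epsilon$, we divide this value of $N(t)$ by $\log(en)$.

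On doubly logarithmic axes, the slopes of $1/N$ and $P/N^p$ lie between $1/2$ and a constant. Hence for $\alpha>0$ there is a unique $h_\alpha$ with $\alpha N(h_\alpha)^p=P(h_\alpha)$. With $h_0=0$, put

$$
\rho=\max\{h,h_\alpha\},\qquad \ell=\max\{\rho,\epsilon\}.
$$

Then $\ell\to0$ as $\epsilon,h,\alpha\to0$, and

$$
\alpha N(\rho)^p\le P(\rho),\qquad N(h_*)\asymp S,\qquad \alpha_*=P(h_*)/S^p. \tag{3.1}
$$

The slope bounds and (3.1) have three consequences.

- Under the hypotheses of Theorem 3, $\rho\le\epsilon$, and $S/N(\rho)$ is as small as we wish if $c$ is small.
- Under those of Theorem 4, $N(\rho)/S$ is as small as we wish if $C$ is large.
- Under those of Theorem 5, $N(\rho)\le CS$.

Thus regularization acts as a second mesh size $h_\alpha$, and the outcome is decided by comparing $\rho$ with $h_*$.

## 4. Concluding remarks

In the worst case over smooth data, quasi-uniform collocation in dimension $d\ge2$ needs on the order of $h_*^{-d}$ points. This exceeds the classical count $\epsilon^{-d}$ by a power of $1/\epsilon$. The exponent does not depend on the radial profile of the network. It does depend on $s$, and a larger $s$ moves $h_*$ toward $\epsilon$.

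The results concern near-global minimizers on smooth domains, with no lower bound on the kernel radii. They do not describe which local minimizer a training algorithm reaches. The datum in Theorem 4 contains a smooth term of order $\epsilon$, chosen so that the spurious solution has no boundary layer. For $g=0$, Theorem 5 gives spurious competitors, but we do not claim that they are global minimizers. In dimension one, sharpness is proved only in the sense of Theorem 5.

## Appendix A. Proof of Theorem 3

Let $m=\lfloor s\rfloor$. We use two standard facts about Besov spaces [9, 20]. First, for integers $0\le j<s<k$ with $s=(1-\theta)j+\theta k$,

$$
\|u\|\le C\|u\|_{W^{j,p}}^{1-\theta}\|u\|_{W^{k,p}}^\theta. \tag{A.1}
$$

Second, extend $u$ boundedly to $\mathbb R^d$ and fix $K\ge\sqrt d+1$. For each cube $Q$ of a grid of side $t\le1$ that meets $\overline D$, let $Q^*$ be a ball of radius $Kt$ centered in $Q\cap\overline D$. There are polynomials $\pi_Q$ of degree at most $m$ and numbers $\beta_Q$ such that

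$$
\|D^j(u-\pi_Q)\|_{L^\infty(Q^*)}\le t^{1-j}\beta_Q\quad(j=0,1,2),\qquad
\|\beta\|_{\ell^p}\le Ct^{s-1-d/p}\|u\|. \tag{A.2}
$$

This is the rescaled embedding of $B^s_{p,p}$ into $C^2$ on a ball, modulo polynomials. The $p$-th powers of the local difference seminorms can be summed because the balls $Q^*$ have bounded overlap.

The proof rests on five lemmas.

**Lemma 7.** *For small $\epsilon$, problem (2.1) has a unique smooth solution, and*

$$
|D^ku_\epsilon|\le C_k\epsilon^{1-k}\ \ (k\ge1),\qquad D^2u_\epsilon\le CI,\qquad |u_\epsilon-u_0|\le C\sqrt\epsilon,\qquad \|u_\epsilon\|\le CS .
$$

*Proof.* We have $\mathcal E[g]\le-c_0/2$, and a steep affine function lying above $g$ is a supersolution. Hence there is a smooth solution between them [2]. The difference of a subsolution and a supersolution satisfies a linear inequality with bounded drift, so comparison and uniqueness hold.

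*Barriers.* Let $\xi=\operatorname{dist}(\cdot,\partial D)$. In a fixed thin collar of $\partial D$, let $a(x)\ge c$ be the positive root of $|\nabla g+a\nabla\xi|_M^2=f^2$, and put $W=g+a\xi$. Then $|\mathcal E[W]|\le C(\xi+\epsilon)$ and $\nabla\xi^TM\nabla W\ge c$. For $\Phi(\xi)=C_1(\xi^2+C_2\epsilon\xi)$,

$$
\mathcal E[W+\Phi(\xi)]\ge-C(\xi+\epsilon)+c\Phi'-\epsilon\Phi''\ge0
$$

if $C_2$ and then $C_1$ are large. For large $C_1$ this barrier also exceeds $u_\epsilon$ on the inner edge of the collar.

Next let $\Psi(0)=0$ and $\Psi'(y)=(1-C_1(y+C_2\epsilon))_+$. By convexity,

$$
\mathcal E[g+\Psi(a\xi)]\le\Psi'\mathcal E[W]+(1-\Psi')\mathcal E[g]+C\epsilon|\Psi''|\le0,
$$

again for large $C_2$ and $C_1$. The function $\Psi(a\xi)$ is constant near the inner edge, so it extends by that constant and yields a $C^{1,1}$ subsolution on $D$. Therefore

$$
|u_\epsilon-W|\le C\xi(\xi+\epsilon)\quad\text{in the collar}. \tag{A.3}
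$$

*Derivatives.* For small $y$, the function $(1-C|y|)u_\epsilon(\cdot+y)$ is a subsolution on $D\cap(D-y)$. Comparison and (A.3) give $|\nabla u_\epsilon|\le C$. Elliptic estimates at scale $\epsilon$ [13] then give the bounds on $D^ku_\epsilon$.

The difference $w=u_\epsilon-W$ solves $-\epsilon\Delta w+M\nabla(u_\epsilon+W)\cdot\nabla w=-\mathcal E[W]$ and vanishes on $\partial D$. On $\{\xi\le2\epsilon\}$, both $w$ and the rescaled right-hand side are $O(\epsilon^2)$, the latter in $C^1$. The boundary Schauder estimate gives $|D^2u_\epsilon|\le C$ on $\partial D$.

Let $\mathcal L=-\epsilon\Delta+2M\nabla u_\epsilon\cdot\nabla$. For each unit vector $\omega$ we have $\mathcal L\partial_\omega^2u_\epsilon\le\partial_\omega^2(f^2)\le C$, while $\mathcal Lu_\epsilon\ge c_0$. The maximum principle for $\partial_\omega^2u_\epsilon-Cu_\epsilon$ gives $D^2u_\epsilon\le CI$.

*Rate.* It follows that $(1-C\epsilon)u_\epsilon$ is a subsolution of the inviscid equation, so $u_\epsilon\le u_0+C\epsilon$. Conversely, mollify $u_0$ at scale $\sqrt\epsilon$ and multiply by $1-C\sqrt\epsilon$. By convexity this is a subsolution of (2.1) on $\{\xi>\sqrt\epsilon\}$. Hence $u_0\le u_\epsilon+C\sqrt\epsilon$.

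*Norm.* Semiconcavity and the divergence theorem give $\int_D|D^2u_\epsilon|\le C+C|\int_D\Delta u_\epsilon|\le C$. Apply interior estimates at scale $\epsilon$ and Poincaré's inequality to $\mathcal L\partial_iu_\epsilon=\partial_i(f^2)$. For $k\ge2$ and $\xi(x)>\epsilon$ they give

$$
|D^ku_\epsilon(x)|\le C\epsilon^{2-k}\Big(1+\epsilon^{-d}\int_{B_\epsilon(x)}|D^2u_\epsilon|\Big).
$$

The remaining layer has volume $O(\epsilon)$, so $\|D^ku_\epsilon\|_{L^1}\le C\epsilon^{2-k}$. With the uniform bounds, this yields $\|u_\epsilon\|_{W^{k,p}}\le C\epsilon^{1+1/p-k}$ for $k\ge2$. Now use (A.1). ∎

From now on $u\in B^s_{p,p}(D)$ is arbitrary, and $r=\mathcal E[u]$ is extended by zero outside $D$.

**Lemma 8.** *Let $K$ be large, depending on $m$ and $d$. For $h\le t\le c$, put $n=\epsilon/t$ and $\gamma_Q^2=t^{-d}\int_{Q^*}r^2\,d\nu_D$. Then $\|\gamma\|_{\ell^2}^2\le Ct^{-d}\hat L(u)$, and on $Q\cap D$,*

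$$
|\nabla u|\le C\big(1+n+\beta_Q+\gamma_Q^{1/2}\big),\qquad
|r|\le C\big(\gamma_Q+(1+n)\beta_Q+\beta_Q^2+t^{m+1}\big).
$$

*Proof.* The first claim follows from bounded overlap. Let $q$ be the polynomial obtained from $\mathcal E[\pi_Q]$ by replacing $f^2$ with its Taylor polynomial of degree $m$. Put $G=\sup_{Q^*}|\nabla\pi_Q|$. By (A.2), on $Q^*\cap D$,

$$
|r-q|\le Z:=C\big(n\beta_Q+G\beta_Q+\beta_Q^2+t^{m+1}\big).
$$

The set $Q^*\cap D$ contains a ball of radius $Kt/4$. By norm equivalence and Markov's inequality for polynomials of degree $2m$, this ball contains a ball of radius $c(m,d)Kt\ge t$ on which $|q|\ge c\sup_{Q^*}|q|$. By Assumption 2, the smaller ball has $\nu_D$-mass at least $ct^d$. Hence $\sup_{Q^*}|q|\le C(\gamma_Q+Z)$.

Markov's inequality also gives $\epsilon|\Delta\pi_Q|\le CnG$. Thus $G^2\le C(1+nG+\gamma_Q+Z)$, and so $G\le C(1+n+\beta_Q+\gamma_Q^{1/2})$. Substituting this into $Z$ proves both estimates. ∎

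We measure the residual by the local quantity

$$
\delta(x)=\begin{cases}\epsilon^{-2}\|r\|_{L^{d/2}(B_\epsilon(x))},&d\ge3,\\[4pt]
\displaystyle\epsilon^{-d}\int_{B_\epsilon(x)}|r(y)|\Big(\log\frac{e\epsilon}{|x-y|}\Big)^{d-1}dy,&d=1,2.\end{cases}
$$

For each cube $T$ of the grid of side $\ell$, let $\delta_T=\sup_T\delta$.

**Lemma 9.** *If $\ell\le c$ and*

$$
\|u\|\le aN(\rho),\qquad\hat L(u)\le a^2P(\rho), \tag{A.4}
$$

*then $\big(\sum_T\delta_T^2\big)^{1/2}\le C(a+a^2+\ell)$.*

*Proof.* Use Lemma 8 with $t=\rho$. Since $\delta$ is monotone and subadditive in $|r|$, we treat the terms separately. The last term contributes at most $C\ell^{m+1-d/2}\le C\ell$.

If $\rho\ge\epsilon$, then $n\le1$ and $\|\gamma\|_{\ell^2}+\|\beta\|_{\ell^p}\le Ca$. The claim follows from $p\le2$ and $\delta(x)\le C\sup_{B_\epsilon(x)}|r|$.

Let $\rho<\epsilon$. For $1\le q\le2$ put $\Gamma_q=n^{-\min\{2,d/q\}}$, multiplied by $\log(en)$ if $(d,q)=(2,1)$. Consider a function bounded by $b_Q$ on each $Q$. Its contribution to $\delta_T$ is at most $C\Gamma_q$ times the $\ell^q$ norm of $b$ over the $O(n^d)$ cubes within distance $\epsilon$ of $T$. This follows from Hölder's inequality, or, when $(d,q)=(2,1)$, by integrating the logarithm over one cube. The contribution to $(\sum_T\delta_T^2)^{1/2}$ is therefore at most $C\Gamma_q\|b\|_{\ell^q}$.

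The definitions give

$$
\Gamma_2^2\,\rho^{-d}=1/P(\rho),\qquad \Gamma_p\,n\,\rho^{s-1-d/p}=1/N(\rho).
$$

Hence $\Gamma_2\|\gamma\|_{\ell^2}\le Ca$ and $\Gamma_pn\|\beta\|_{\ell^p}\le Ca$. Since $\Gamma_p\ge n^{-2}$, the second bound gives $\beta_Q\le Can$. So the quadratic term contributes at most $Ca^2$. ∎

**Lemma 10.** *Let $U\subset D$ be open. Let $\bar u\in C^2(\overline U)$ satisfy $\mathcal E[\bar u]=0$ and $|\nabla\bar u|\le C_0$. Define*

$$
\theta_j=\sup\{\delta(x):x\in U,\ \lfloor\bar u(x)/\epsilon\rfloor=j\},\qquad j\in\mathbb Z,
$$

*with $\sup\emptyset=0$. There is $\delta_*\in(0,1]$, depending only on $d,M,c_0,C_0$, with the following property. If $\delta\le\delta_*$ within distance $\epsilon$ of $U$, then for either sign*

$$
\sup_U\pm(u-\bar u)\le\sup_{\partial U}\pm(u-\bar u)+C\epsilon\sum_j\theta_j+C\epsilon\log\big(2+\|r\|_{L^\infty(U)}\big).
$$

*Proof.* Replacing $u$ and $\bar u$ by $u(\epsilon\,\cdot)/\epsilon$ and $\bar u(\epsilon\,\cdot)/\epsilon$, we may assume $\epsilon=1$. Put

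$$
\mathcal L=-\Delta+2M\nabla\bar u\cdot\nabla,\qquad\Lambda=\|M\|,\qquad V=\Lambda|r|\mathbf 1_U,\qquad w=\pm(u-\bar u).
$$

Subtracting the equations gives $\mathcal Lw\le|r|+\Lambda|\nabla w|^2$. Hence $\mathcal Le^{\Lambda w}\le Ve^{\Lambda w}$. We construct a positive supersolution of this inequality as a product of two factors.

*The local factor.* Let $B=2(\Lambda+1)C_0$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set

$$
G(x)=\frac1{|\mathbb S^{d-1}|}\int_{|x|}^\infty t^{1-d}e^{Bt}\chi(t)\,dt,\qquad
k(x)=-\frac{|x|^{1-d}e^{B|x|}\chi'(|x|)}{|\mathbb S^{d-1}|}.
$$

Then $-\Delta G-B|\nabla G|+k$ is the unit point mass at the origin. Both $G$ and $k$ are nonnegative and supported in $\overline B_1$, and $k$ is bounded.

Let $\mathcal T\varphi=G*(V\varphi)$. For $d\le2$, the norm of $\mathcal T$ on $L^\infty$ is at most $C\delta_*$. For $d\ge3$, the Hardy–Littlewood–Sobolev and Hölder inequalities give

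$$
\|\mathcal T\varphi\|_{L^{2d}(B_1(x))}\le C\|V\varphi\|_{L^{2d/5}(B_2(x))}\le C\delta_*\sup_y\|\varphi\|_{L^{2d}(B_1(y))}.
$$

For small $\delta_*$, the series $\zeta=\sum_{i\ge0}\mathcal T^i1$ therefore converges and has norm at most $C$, in $L^\infty$ or in uniformly local $L^{2d}$ respectively. We have $\zeta=1+G*(V\zeta)$. Hölder's inequality gives

$$
1\le\zeta\le C(1+\|V\|_{L^\infty}),\qquad k*(V\zeta)\le C_1\delta,
$$

where $C_1$ does not increase as $\delta_*$ decreases. Also $\nabla\zeta$ and $\Delta\zeta$ are bounded, so $\zeta\in W^{2,q}_{\rm loc}$ for all finite $q$. Since $|\nabla\zeta|\le|\nabla G|*(V\zeta)$,

$$
-\Delta\zeta-B|\nabla\zeta|\ge V\zeta-C_1\delta. \tag{A.5}
$$

*The global factor.* Let $\mu=\frac12\min\{1,\lambda_{\min}(M)\}$, and choose $F$ with

$$
F'(t)=\frac{2C_1}{c_0}\sum_j\theta_j\operatorname{sech}(\mu(t-j)).
$$

Then $|F''|\le\mu F'$, $c_0F'(\bar u)\ge C_1\delta$ on $U$, and $\operatorname{osc}F\le C\sum_j\theta_j$. For small $\delta_*$ we also have $F'\le\mu$. Consequently $E=e^{F(\bar u)}$ satisfies

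$$
\frac{\mathcal LE}{E}=F'\big(f^2+|\nabla\bar u|_M^2\big)-(F''+F'^2)|\nabla\bar u|^2\ge c_0F'\ge C_1\delta.
$$

*Conclusion.* By (A.5) and the choice of $B$,

$$
\frac{\mathcal L(\zeta E)}{E}\ge-\Delta\zeta-B|\nabla\zeta|+\zeta\frac{\mathcal LE}{E}\ge V\zeta.
$$

Thus $e^{\Lambda w}/(\zeta E)$ is a strong subsolution of a uniformly elliptic equation with bounded drift and no zeroth-order term. It attains its maximum on $\partial U$ [13, Theorem 9.1]. Taking logarithms proves the lemma. ∎

Fix $\varphi\in C_c^\infty(B_1)$ with $\int\varphi^2=1$. For $B_t(x)\subset D$, let $u^t(x)=\int u(x+ty)\varphi(y)^2\,dy$.

**Lemma 11.** *If $\delta\le\bar\delta\le1$ and $|\nabla u|\le b$ on $B_t(x)\subset D$, then*

$$
|\nabla u^t(x)|\le\frac{\|f\|_{L^\infty}}{\lambda_{\min}(M)^{1/2}}+C\bar\delta^{1/2}+\frac{C\epsilon}t,\qquad
|u(x)-u^t(x)|\le Ct+C\epsilon\log(2+b).
$$

*If the hypotheses hold on all of $D$ and $t\le c$, the second bound also holds for $|u(x)-u^t(x+2t\mathbf n_x)|$, where $x\in\partial D$ has inner normal $\mathbf n_x$.*

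*Proof.* Let $\mathcal G^2=\int|\nabla u(x+ty)|^2\varphi(y)^2\,dy$. Both $|\nabla u^t(x)|$ and $|\partial_tu^t(x)|$ are at most $\mathcal G$, and $\mathcal G\le b$.

The definition of $\delta$ gives $t^{-d}\int_{B_t(x)}|r|\le C\bar\delta(1+\epsilon^2/t^2)$, by Hölder's inequality if $t\le\epsilon$ and by covering if $t>\epsilon$. Test $\mathcal E[u]=r$ with the rescaled $\varphi^2$ and integrate the Laplacian by parts. This gives

$$
\lambda_{\min}(M)\,\mathcal G^2\le\|f\|_{L^\infty}^2+C\bar\delta(1+\epsilon^2/t^2)+C(\epsilon/t)\,\mathcal G,
$$

which proves the first bound. For the second, integrate $\partial_tu^t$ to get

$$
|u(x)-u^t(x)|\le\int_0^t\min\{b,\,C+C\epsilon/t'\}\,dt'\le Ct+C\epsilon\log(2+b).
$$

At the boundary, integrate the derivative of $t\mapsto u^t(x+2t\mathbf n_x)$ in the same way. ∎

*Proof of Theorem 3.* By Lemma 7, $J(u_\epsilon)=\|u_\epsilon\|^p\le CS^p$. So it suffices to treat $u$ with $J(u)\le AS^p$. By (3.1),

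$$
\|u\|\le A^{1/p}S,\qquad\hat L(u)\le A\,\big(S/N(\rho)\big)^pP(\rho).
$$

For small $c$ we have $\ell=\epsilon$, and (A.4) holds with $a$ as small as we wish. Lemma 9 gives $\sum_T\delta_T^2\le\delta_*^2$. We also have $\hat L(u)\le\epsilon^d$ and $\|u\|_{C^2}\le C\epsilon^{-s}$.

Apply Lemma 10 with $U=D$ and $\bar u=u_\epsilon$. At most $C/\epsilon$ of the $\theta_j$ are nonzero. Since $u_\epsilon$ is uniformly Lipschitz, each cube $T$ meets a bounded number of the corresponding level bands. By the Cauchy–Schwarz inequality,

$$
\epsilon\sum_j\theta_j\le C\sqrt\epsilon\,\Big(\sum_T\delta_T^2\Big)^{1/2}\le C\sqrt\epsilon .
$$

The logarithmic term is $O(\epsilon|\log\epsilon|)$. Hence $\|u-u_\epsilon\|_{L^\infty(D)}\le\|u-g\|_{L^\infty(\partial D)}+C\sqrt\epsilon$.

Finally let $x\in\partial D$ and $t=\sqrt\epsilon$. Since $\nu_{\partial D}(B_t(x))\ge ct^{d-1}$, there is a boundary collocation point $y\in B_t(x)$ with

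$$
|u(y)-g(y)|^2\le C\epsilon^dt^{1-d}\le C\epsilon.
$$

The segment from $x+2t\mathbf n_x$ to $y+2t\mathbf n_y$ has length $O(t)$ and stays at distance at least $t$ from $\partial D$. Lemma 11 therefore gives $|u(x)-u(y)|\le C\sqrt\epsilon$. Thus $|u-g|\le C\sqrt\epsilon$ on $\partial D$, and Lemma 7 completes the proof. ∎

## Appendix B. Proofs of Theorems 4 and 5

Here $M=I$ and $f=1$. Then $\mathcal E[u]=0$ is equivalent to $(1-\epsilon^2\Delta)e^{-u/\epsilon}=0$.

### B.1. Hiding a point source

Let $\mathcal K$ be the positive decaying fundamental solution of $1-\Delta$. The function

$$
U_\epsilon(x)=-\epsilon\log\Big(\epsilon^{(1-d)/2}\,\mathcal K\big((x-z)/\epsilon\big)\Big)
$$

solves the equation away from $z$. For example, $U_\epsilon=|x-z|+\epsilon\log(4\pi|x-z|)$ when $d=3$.

Set $\psi(t)=t$ if $t\ge\epsilon$ or $d=1$. For $t<\epsilon$, set $\psi(t)=\epsilon/\log(e\epsilon/t)$ if $d=2$, and $\psi(t)=\epsilon$ if $d\ge3$. Note that $\psi(t)/t$ is nonincreasing and at least $1$.

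The expansions of the modified Bessel functions at zero and infinity give two properties. On compact sets avoiding $z$, we have $U_\epsilon=|x-z|+O(\epsilon)$ in every $C^k$ norm. Moreover, $v=U_\epsilon$ satisfies

$$
|D^kv(x)|\le C_k\,\psi(|x-z|)\,|x-z|^{-k},\qquad k\ge1. \tag{B.1}
$$

**Lemma 12.** *Fix a ball $B_{2\eta}(z)\Subset D$. Let $v\in C^\infty(\overline D\setminus\{z\})$ solve (2.1) away from $z$. Assume that $v$ satisfies (B.1) on this ball, that $|v|\le C$ on $\partial B_\eta(z)$, and that $v$ is continuous at $z$ if $d=1$. If the points are quasi-uniform near $z$ and $\ell\le c$, there is a function $u$, equal to $v$ outside $B_{2\ell}(z)$, with*

$$
J(u)\le CN(\rho)^p+C\|v\|^p_{B^s_{p,p}(D\setminus\overline B_\eta(z))}.
$$

*Proof.* Let $\chi\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$. For $t\le\ell$ put

$$
v_t=v+\chi\big((\cdot-z)/t\big)\,\big(v(z+te_1)-v\big).
$$

This function satisfies (B.1) with $|x-z|$ replaced by $\max\{t,|x-z|\}$, and it is bounded in $L^p(B_{2\eta}(z))$. For each integer $k>1+d/p$, integration gives $\|v_t\|_{W^{k,p}(B_{2\eta}(z))}\le C\psi(t)t^{d/p-k}$. There is such an integer below $s$, so (A.1) yields

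$$
\|v_t\|_{B^s_{p,p}(B_{2\eta}(z))}\le C\psi(t)\,t^{d/p-s}. \tag{B.2}
$$

The right side equals $CN(t)$ if $t\ge\epsilon$ or $p\le d/2$. The residual $r_t=\mathcal E[v_t]$ vanishes outside $B_t(z)$. It is bounded by $C$ if $t\ge\epsilon$, and by $C\epsilon\psi(t)/t^2$ if $t\le\epsilon$.

In each case below we choose $t\ge\rho$ so that (B.2) is at most $CN(t)\le CN(\rho)$. A fixed partition of unity then combines this bound with the norm outside $B_\eta(z)$.

*Case 1: $\rho=h_\alpha$.* Take $u=v_t$, with $t=\ell$ if $d\le4$ and $t=\rho$ if $d\ge5$. Since $\nu_D(B_t(z))\le Ct^d$,

$$
\hat L(u)\le Ct^d\|r_t\|_{L^\infty}^2\le CP(\rho)=C\alpha N(\rho)^p.
$$

In the other two cases we make the loss vanish. Let $x_i$ be the collocation points in $B_t(z)$, and let $\chi_i=\chi(2\kappa(\cdot-x_i)/h)$. These cutoffs have disjoint supports, and each support contains exactly one collocation point.

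*Case 2: $\rho=h\le\epsilon$.* Take $t=h$ if $p\le d/2$, and $t=\epsilon$ otherwise. Set

$$
u=v_t+\sum_i\frac{r_t(x_i)}{2d\epsilon}\,|x-x_i|^2\chi_i .
$$

At $x_i$ the correction has zero gradient and Laplacian $r_t(x_i)/\epsilon$. Hence $\hat L(u)=0$. By (A.1), the norm of the correction is at most $C\epsilon^{-1}\|r_t\|_{L^\infty}h^{2-s}t^{d/p}$. This is at most $CN(h)$ for both choices of $t$.

*Case 3: $\rho=h>\epsilon$.* Take $t=h$ and

$$
u=v_h+\sum_i\chi_i\,\big(v_h(x_i)+e_1\cdot(x-x_i)-v_h\big).
$$

Near each $x_i$ this function is affine with unit slope, so $\hat L(u)=0$. The sum has $O(1)$ terms, each with $k$-th derivatives $O(h^{1-k})$. Its norm is therefore at most $CN(h)$. ∎

### B.2. The cost of a shock

Let $d\ge2$ and write $x=(x_1,x')$. Choose a smooth bounded convex domain with

$$
D\cap\{|x'|<4\}=(-2,1)\times\{|x'|<4\}.
$$

Take $z=-e_1$ and prescribe $g=U_\epsilon$ on $\partial D$.

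To verify Assumption 1, let $\mathsf m$ be the Minkowski functional of $D-z$. Its gradient is bounded, and its radial derivative has a positive lower bound. Hence, for a small fixed $\theta>0$, the function

$$
g_1=|x-z|+\theta\big(1-\mathsf m(x-z)\big)
$$

has Lipschitz constant less than $1$. It is smooth away from $z$ and equals $|x-z|$ on $\partial D$. Let $\chi\in C_c^\infty(D;[0,1])$ equal $1$ near $z$, and let $g_2$ be a mollification of $g_1$ at a sufficiently small fixed scale. Then

$$
g_\epsilon=\chi g_2+(1-\chi)\big(g_1+U_\epsilon-|x-z|\big)
$$

has the prescribed boundary values and converges in $C^\infty(\overline D)$. It satisfies $|\nabla g_\epsilon|\le1-c$ for small $\epsilon$.

By the Lax formula [15], $u_0=w_0+O(\epsilon)$, where $w_0(x)=\min_{y\in\partial D}(|y-z|+|x-y|)$. The reflections of $z$ in the two flat faces are $\pm3e_1$. If $|x'|\le1$, boundary points with $|y'|\ge4$ give values of at least $7$. Therefore

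$$
w_0(x)=\sqrt{(3-|x_1|)^2+|x'|^2}\qquad(x\in D,\ |x'|\le1). \tag{B.3}
$$

Thus $w_0$ is smooth near $z$ and has a shock on $\{x_1=0\}$.

**Lemma 13.** *For each $a>0$ there is $c>0$ with the following property. If $\ell\le c$, $u$ satisfies (A.4), and $\|u-w_0\|_{L^1(D)}\le c$, then*

$$
\|u\|\ge c\,\ell^{1+1/p-s}.
$$

*Proof.* We may assume $\|u\|\le\ell^{1+1/p-s}$. Let $\eta\in(0,\frac1{10})$ be a small number, fixed in Step 4. In this proof $C'$ may depend on $a$ and $\eta$, while $C$ does not.

*Step 1: good lines.* Apply Lemma 8 with $t=\ell$. Since $P(\rho)\le\ell^d$, we have $\gamma_T\le C'$. Hence $|\nabla u|+|r|\le C'(1+\beta_T)^2$ on $T\cap D$. By (A.2), $\sum_T\beta_T^p\le C\ell^{1-d}$.

For each cube $T$ meeting $\overline D$, place the mass $\delta_T^2+\ell^{d-1}\beta_T^p$ at the projection of its center onto $\mathbb R^{d-1}$. By Lemma 9, the resulting measure $\mu$ has total mass at most $C'$. The weak-type maximal inequality gives a set $Y\subset\{|x'|<\eta\}$, with at least half the measure of this ball, such that

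$$
\mu(B_R(x'))\le C'R^{d-1}\qquad\text{for all }x'\in Y,\ R>0.
$$

Fix $x'\in Y$, and let $x=(x_1,x')$ with $|x_1|\le\eta$. For $\ell\le R\le\eta$ it follows that

$$
\delta\le C'R^{1/2},\qquad|\nabla u|+|r|\le C'(R/\ell)^{2d}\qquad\text{on }B_{6R}(x). \tag{B.4}
$$

From now on $R\le R_*$, where the constant $R_*\le\eta/2$ satisfies $C'R_*^{1/2}\le\delta_*$.

*Step 2: local estimates.* With $\Xi(R)=C'\big(R^{1/4}+(\ell/R)^{1/2}\big)$, we claim that for $y,\tilde y\in B_{3R}(x)$,

$$
|u(y)-u(\tilde y)|\le|y-\tilde y|+R\,\Xi(R), \tag{B.5}
$$

$$
\min_{\partial B_R(y)}u\le u(y)-R+R\,\Xi(R). \tag{B.6}
$$

Estimate (B.5) follows from (B.4) and Lemma 11 with $t=\sqrt{\ell R}$, because $\epsilon\log(2+R/\ell)\le C\sqrt{\ell R}$.

For (B.6), let $d\omega$ be normalized surface measure and put

$$
\bar u(\tilde y)=-\epsilon\log\int_{\mathbb S^{d-1}}e^{\omega\cdot(\tilde y-y)/\epsilon}\,d\omega.
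$$

This is a $1$-Lipschitz solution with $\bar u(y)=0$. Restricting the integral to a spherical cap gives, on $\partial B_R(y)$,

$$
\bar u\le-R+C\epsilon\log(2+R/\epsilon)\le-R+C\sqrt{\ell R}.
$$

Apply Lemma 10 to $\bar u-u$ on $B_R(y)$ and evaluate at $y$. By (B.4), its two error terms are at most $C'R^{3/2}$ and $C'\sqrt{\ell R}$. This proves (B.6).

*Step 3: descent directions.* Let $H$ be large. For small $\ell$, choose radii $R_j=2^jR_0$, $0\le j\le k$, with $R_k=R_*$ and $H\ell\le R_0<2H\ell$. Write $\Xi_j=\Xi(R_j)$. We fix $R_*$ and $H$, independently of $\ell$, so that

$$
\sum_{j=0}^k\Xi_j^{1/2}\le C'\big(R_*^{1/8}+H^{-1/4}\big)\le\eta.
$$

Call a unit vector $\omega_0$ a *descent direction* at $x$ if

$$
u(x+R_0\omega_0)\le u(x)-R_0(1-\Xi_0).
$$

One exists by (B.6). Given any such direction, put $y_0=x$. Use (B.6) repeatedly to obtain unit vectors $\omega_j$ and points $y_{j+1}=y_j+R_j\omega_j$, $0\le j\le k$, with

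$$
u(y_{j+1})\le u(y_j)-R_j(1-\Xi_j).
$$

This is possible because $|y_j-x|<R_j$. For $j<k$, estimate (B.5) at scale $R_{j+1}$, applied to $y_j$ and $y_{j+2}$, gives

$$
3-\Xi_j-4\Xi_{j+1}\le|\omega_j+2\omega_{j+1}|=\sqrt{9-2|\omega_j-\omega_{j+1}|^2}.
$$

Hence $|\omega_j-\omega_{j+1}|^2\le3\Xi_j+12\Xi_{j+1}$. Summing gives $|\omega_0-\omega_k|\le C\eta$.

At the top scale $u$ is close to $w_0$. Indeed, average (B.5) over a ball of radius $\eta R_*$ and use the $L^1$ hypothesis. For small $c$ this gives $|u-w_0|\le4\eta R_*$ on $B_{2R_*}(x)$. By (B.3), the function $w_0+|x_1|$ is $C\eta$-Lipschitz on $B_{8\eta}(0)$. The last descent step therefore gives

$$
|y_{k+1}\cdot e_1|-|y_k\cdot e_1|\ge(1-C\eta)R_*.
$$

So $\omega_k$, and hence $\omega_0$, lies within $C\sqrt\eta$ of $e_1$ or of $-e_1$. If $x_1=\pm\eta$, the points $y_k$ and $y_{k+1}$ lie on the same side of the shock as $x$, and the sign is that of $x_1$.

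*Step 4: a kink on every good line.* Let $I_\pm$ be the set of $x_1\in[-\eta,\eta]$ at which some descent direction lies within $C\sqrt\eta$ of $\pm e_1$. These two sets are closed and nonempty, and they cover the interval. Hence they intersect. At a common point, (B.5) at scale $R_0$ gives

$$
u(x\pm R_0e_1)\le u(x)-R_0+C\sqrt\eta\,R_0 .
$$

Apply (B.5) again, comparing $x+te_1$ with $x$ and with the nearer of the points $x\pm R_0e_1$. We obtain

$$
\big|u(x+te_1)-u(x)+|t|\big|\le C\sqrt\eta\,R_0\qquad(|t|\le R_0).
$$

Let $c_m>0$ be the uniform distance on $[-1,1]$ from $|t|$ to the polynomials of degree at most $m$. Fix $\eta$ so that $C\sqrt\eta\le c_m/2$. In (A.2) with grid size $R_0$, the cube $Q$ containing $x$ then has $\beta_Q\ge c_m/2$.

The projections of these cubes cover $Y$, so there are at least $cR_0^{1-d}$ of them. By (A.2),

$$
cR_0^{(1-d)/p}\le\|\beta\|_{\ell^p}\le CR_0^{s-1-d/p}\|u\|.
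$$

Since $R_0\asymp\ell$, the lemma follows. ∎

### B.3. Completion of the proofs

*Proof of Theorem 4.* Use the example of Section B.2 and apply Lemma 12 with $v=U_\epsilon$. Away from $z$, the norm of $v$ is at most $C\le CN(\rho)$. Hence every near-minimizer has $J(u)\le CN(\rho)^p$. By (3.1), it satisfies (A.4) with a fixed $a$.

Suppose that $\|u-w_0\|_{L^1(D)}$ is below the constant of Lemma 13. Then

$$
\ell^{1+1/p-s}\le C\|u\|\le CN(\rho).
$$

If $\rho\le\epsilon$, this says $S\le CN(\rho)$. By Section 3.2, that is false once the constant in the hypothesis of the theorem is large. If $\rho>\epsilon$, it says $1\le C\rho^{(d-1)/p}$, which is false for small $\epsilon,h,\alpha$.

So $\|u-w_0\|_{L^1(D)}\ge c$. Since $u_0=w_0+O(\epsilon)$, the theorem follows. ∎

*Proof of Theorem 5.* Let $\tilde u$ solve (2.1) with boundary values $-\epsilon\log(1-e^{-U_\epsilon/\epsilon})$. Cut off away from $\partial D$, these data are exponentially small in every $C^k$ norm. Hence Lemma 7 applies, and $\tilde u\to\operatorname{dist}(\cdot,\partial D)$ uniformly. Define

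$$
v=-\epsilon\log\big(e^{-\tilde u/\epsilon}+e^{-U_\epsilon/\epsilon}\big).
$$

By linearity of the transformed equation, $\mathcal E[v]=0$ away from $z$. Also $v=0$ on $\partial D$, and $v$ converges to the function in the theorem, locally uniformly on $\overline D\setminus\{z\}$.

Let $\eta=\operatorname{dist}(z,\partial D)/8$. On $B_{2\eta}(z)$ we have $U_\epsilon-\tilde u\le-\eta$ for small $\epsilon$, and

$$
v-U_\epsilon=-\epsilon\log\big(1+e^{(U_\epsilon-\tilde u)/\epsilon}\big).
$$

In every derivative of the right side, each term carries a factor $O(e^{-\eta/\epsilon})$. This absorbs all negative powers of $\epsilon$, so $v$ satisfies (B.1).

The function $(y_1,y_2)\mapsto-\log(e^{-y_1}+e^{-y_2})$ is concave and increasing, and all its derivatives of positive order are bounded. Hence on $D\setminus\overline B_\eta(z)$,

$$
|v|\le C,\qquad|D^kv|\le C_k\epsilon^{1-k}\ \ (k\ge1),\qquad D^2v\le CI.
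$$

The last step of the proof of Lemma 7 uses only these bounds and the equation. It shows that the Besov norm of $v$ on this set is at most $CS$.

Lemma 12 now gives a function $u$, equal to $v$ outside $B_{2\ell}(z)$, with $J(u)\le CN(\rho)^p+CS^p\le CS^p$. Since $\ell\to0$, it has the stated limit. ∎
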